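# Ricci curvature and robust estimation in partly linear models on manifolds of high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partly linear model whose nonparametric covariate lies on a closed Riemannian manifold, and ask how a lower bound $K$ on the Ricci curvature affects the estimation of the regression parameter. For Lipschitz nuisance functions and bounded diameter, we find the minimax rate jointly in the sample size $n$, the dimension $d$ and $K$, apart from a constant-factor window of values of $K$. Curvature is irrelevant when $d$ is small compared with $\log n$, and decisive beyond that. Under nonnegative curvature the error is at most of order $(\log n)^{-2}$ plus the fraction of outliers, in every dimension. In high dimension this bound is sharp, and a robust three-step estimator attains it. Under positive curvature a sphere is least favourable up to constants. If $K\le -C\log n$, no estimator is uniformly consistent.

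## 1 Introduction

In a partly linear model one observes independent copies of $(y,\mathbf x,t)$ with
$$y=\mathbf x^{T}\beta+g(t)+\varepsilon ,\tag{1}$$
where $\beta\in\mathbb R^p$ is the parameter of interest and $g$ is an unknown function. The usual estimators remove the effect of $t$ from $y$ and $\mathbf x$ by smoothing, and regress one set of residuals on the other [21]. Bianco and Boente [5] made each stage robust. González-Manteiga, Henry and Rodriguez [10] let $t$ range over a Riemannian manifold $M$, and Henry and Rodriguez [11] carried the robust three-step procedure over to that setting.

Curvature appears in [11] when the size of the nuisance class is estimated. There, covering numbers are bounded through the diameter of $M$ and an inequality $\mathrm{Ric}\ge(d-1)\kappa$, after which $\kappa$ disappears into a constant. We ask whether it has a statistical meaning: *does the curvature bound, and in particular its sign, affect how well $\beta$ can be estimated?* To answer this one cannot treat $d$ as a constant. Large $d$ arises, for instance, when $t$ records many directions, a rotation or a subspace.

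Suppose that the diameter is at most $\pi$, the nuisance functions are Lipschitz, and $m$ observations are arbitrary outliers. We show that the minimax error on the least favourable manifold has the following order, with constants free of $n$, $m$ and $d$.

| | $d\le c\log n$, $m=0$ | $d\ge C\log n$, any $m$ |
|---|---|---|
| $\kappa=1$ | $n^{-1/2}+d^{-2}n^{-4/(d+4)}$ | $\frac mn+n^{-1/2}+\frac1d\min\{1,\frac{\log(d/\log n)}{\log n}\}$ |
| $\kappa=0$ | the same | $\frac mn+(\log n)^{-2}$ |
| $\kappa=-1$ | the same | $1$ |

For fixed $d$ and Euclidean covariates, the exponent $4/(d+4)$ is known from conditional covariance and variance estimation; see Robins et al. [19, 20], Shen et al. [22] and Aronow and Lopatto [1]. The constants in those results depend on $d$. In high dimension, Bizeul and Klartag [6] studied the recovery of a whole Lipschitz function under a log-concave law, with lower bounds based on entropy. Entropy does not give lower bounds for a single coefficient, since competing models must then be matched while their errors remain independent of the covariates.

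Our main tool for this is a Lipschitz random field with exactly Gaussian marginals, together with an information inequality that needs no partition of $M$ into independent cells. The upper bounds combine familiar ingredients: products of nuisance errors [8], pairwise differences [12], projection $U$-statistics [13] and heat trace estimates. To our knowledge, rates for $\beta$ that are uniform in the dimension and the curvature have not been obtained before.

Section 2 describes the model and two estimators. Section 3 states the risk bounds and the optimal rates. The smoothing parameter is chosen in Section 4, and Section 5 gives examples. All proofs are deferred to the Appendix.

## 2 The model and the estimators

### 2.1 The model

Let $(M,\gamma)$ be a known closed connected Riemannian manifold of dimension $d\ge2$, with distance $d_\gamma$ and volume measure $\mu$, normalized to have mass one. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with eigenfunctions $e_0=1,e_1,\dots$ orthonormal in $L^2(\mu)$. Write $\Pi_k$ for the projection onto the first $k$ of them, with kernel $\Pi_k(s,t)=\sum_{l<k}e_l(s)e_l(t)$.

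Let $\mathcal F(M)$ be the class of 1-Lipschitz functions bounded by 1 in absolute value. It is the uniform closure of the $C^1$ class used in [11]. We write
$$\mathbf x=\boldsymbol\phi(t)+\boldsymbol\eta,\qquad \boldsymbol\phi=(\phi_1,\dots,\phi_p)^T,\qquad \phi_0=g+\beta^T\boldsymbol\phi .$$

A sample of size $n\ge8$ is drawn from (1). An adversary, who sees the sample and may randomize, then replaces at most $m\le n$ of the triples $(y_i,\mathbf x_i,t_i)$ by arbitrary ones.

Throughout, $L=\log n$, and $A$ is a fixed constant, larger than some $A_0(p)$. The letters $c,C$ and the symbol $\asymp$ refer to positive constants that depend only on $p$ and $A$.

### 2.2 Robust estimates

Local smoothing degenerates in high dimension. On the unit sphere $S^d$ with uniform design and $d\ge CL$, with high probability no window of radius 1 around a design point contains a second one. We therefore keep the three steps of [5, 11] but use a spectral smoother in the first.

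Put $\rho(u)=\sqrt{1+u^2}$, $\Psi=\rho'$, $w_1(u)=1/(1+u^2)$ and $B=1+A\sqrt p$. Let $V_k$ be the ball of radius $B$ in the range of $\Pi_k$, and let $\mathcal V_k$ consist of its elements truncated to $[-B,B]$. Write $x_{i0}=y_i$.

**Step 1.** For $0\le j\le p$, let $\hat\phi_j$ minimize $\sum_i\rho(x_{ij}-v(t_i))$ over $v\in\mathcal V_k$.

**Step 2.** With $\hat r_i=y_i-\hat\phi_0(t_i)$ and $\hat{\boldsymbol\eta}_i=\mathbf x_i-\hat{\boldsymbol\phi}(t_i)$, let $\hat\beta_R$ minimize $\sum_i w_1(\|\hat{\boldsymbol\eta}_i\|)\,\rho(\hat r_i-\hat{\boldsymbol\eta}_i^Tb)$ over $\|b\|\le A$.

**Step 3.** Set $\hat g_R=\hat\phi_0-\hat\beta_R^T\hat{\boldsymbol\phi}$.

In low dimension and without outliers we use a second estimator, which also tolerates arbitrarily heavy tails. Let $\hat\beta_P$ maximize, over $\|b\|\le A$,
$$D_n(b)=\frac1{n(n-1)}\sum_{i\ne j}\Pi_k(t_i,t_j)\exp\Big\{-\tfrac12\big(y_i-y_j-(\mathbf x_i-\mathbf x_j)^Tb\big)^2-\tfrac12\|\mathbf x_i-\mathbf x_j\|^2\Big\}.$$

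## 3 Minimax results

### 3.1 Risk bounds

We use the following assumptions.

**H1.** $\|\beta\|\le A$ and $g,\phi_1,\dots,\phi_p\in\mathcal F(M)$.

**H2.** The error $\varepsilon$ is symmetric and independent of $(\mathbf x,t)$, and $P(|\varepsilon|\le A)\ge3/4$. Given $t$, the vectors $\boldsymbol\eta$ and $-\boldsymbol\eta$ have the same law, and $P(\|\boldsymbol\eta\|\le A\mid t)\ge3/4$. The smallest eigenvalue of $E(\boldsymbol\eta\boldsymbol\eta^T1_{\{\|\boldsymbol\eta\|\le A\}})$ is at least $1/A$.

**H3.** The covariate $t$ has a density $f\le A$ with respect to $\mu$.

**H4.** The density $f$ is $A$-Lipschitz and $f\ge1/A$. For every $\omega\in\mathbb R^p$, the map $\tau\mapsto E(e^{i\omega^T\mathbf x}\mid t=\tau)$ is Lipschitz with constant $A(1+\|\omega\|)$.

**Remark 3.1.1.** No moments are assumed. The last part of H4 plays the role of the Lipschitz condition on conditional distributions in [11]. It follows from H1 when $\boldsymbol\eta$ is independent of $t$.

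**Theorem 3.1.1.** *Assume H1 to H3, let $k\ge1$, and put $\delta=m/n+1/\lambda_k+\sqrt{k/n}$. Then, on every $M$ and for every adversary,*

*a) $E\|\hat\beta_R-\beta\|\le C\delta$;*

*b) $E\int(\hat g_R-g)^2f\,d\mu\le C\delta$.*

**Theorem 3.1.2.** *Assume H1 to H4 and $m=0$. Then, on every $M$ and for every $k\ge1$,*
$$E\|\hat\beta_P-\beta\|\le C\big(n^{-1/2}+1/\lambda_k+\sqrt k/n\big).$$

### 3.2 Optimal rates

Let $R_{n,m}(M)=\inf_{\hat\beta}\sup E\|\hat\beta-\beta\|$, where the supremum is over all models satisfying H1 to H4 and all adversaries. For $|K|\le d-1$, let $\mathcal M(d,K)$ be the class of $d$-dimensional manifolds with $\mathrm{Ric}\ge K$ and diameter at most $\pi$. Each of these classes contains $S^d$. Define
$$R_{n,m}(d,K)=\sup_{M\in\mathcal M(d,K)}R_{n,m}(M).$$
For real $\ell\ge2$, put
$$r_n(\ell)=\begin{cases}\ell^{-2}\,n^{-4/(\ell+4)},&\ell\le L,\\[4pt] \dfrac1\ell\min\Big\{1,\dfrac{\log(e\ell/L)}{L}\Big\},&\ell>L.\end{cases}$$
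Let $c_0=1/320$. Note that $r_n(\ell)\asymp L^{-2}$ for $c_0L\le\ell\le L$, and that $r_n(\ell)\asymp r_n(\ell')$ if $\ell\asymp\ell'$ and both are at least $c_0L$.

**Theorem 3.2.1.** *Let $|K|\le d-1$ and $d_*=\min\{d,\max(K,L)\}$.*

*a) If $K\ge-c_0L$, then*
$$R_{n,0}(d,K)\asymp n^{-1/2}+r_n(d_*).$$
*If moreover $d\ge c_0L$, then for every $m$*
$$R_{n,m}(d,K)\asymp m/n+n^{-1/2}+r_n(d_*),$$
*and $\hat\beta_R$ attains this rate.*

*b) There is an absolute constant $C_0$ such that $R_{n,0}(d,K)\ge3/16$ whenever $K\le-C_0L$.*

Taking $K=(d-1)\kappa$ gives the table in the Introduction. The proof also shows that $R_{n,0}(S^\ell)\asymp n^{-1/2}+r_n(\ell)$. Part a) is therefore a comparison theorem: the hardest manifold in $\mathcal M(d,K)$ is as hard as the unit sphere of dimension $\lceil d_*\rceil$.

On very symmetric spaces the rate can be identified for each manifold separately. Call $M$ *isotropy irreducible* if its isometry group is transitive and the stabilizer of a point acts irreducibly on the tangent space.

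**Theorem 3.2.2.** *If $M\in\mathcal M(d,0)$ is isotropy irreducible and $d\ge L$, then*
$$R_{n,0}(M)\asymp n^{-1/2}+\min_{k\ge1}\big(1/\lambda_k+\sqrt k/n\big).$$

**Remark 3.2.1.** The lower bounds in Theorems 3.2.1 a) and 3.2.2 already hold for uniform $t$ and Gaussian $\varepsilon$ and $\boldsymbol\eta$ independent of $t$. Part b) uses a covariate whose conditional scale depends on $t$. We do not determine the rate for $-C_0L<K<-c_0L$, or the sharp dependence on $m$ when $d<c_0L$.

## 4 Selection of the smoothing parameter

The bounds of Section 3.1 can be minimized over $k$ using only $n$ and the spectrum of $M$. Neither $m$ nor $K$ has to be supplied. To evaluate the minimum we use the following estimates. They come from the standard heat trace argument (compare [18]), and we claim no novelty for them.

**Lemma 4.1.** *Let $M\in\mathcal M(d,K)$, $|K|\le d-1$, and $k\ge2$.*

*a) If $k\ge e^{21d}$, then $\lambda_k\ge c\,d^2k^{2/d}$.*

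*b) If $\log k\ge-40K$, then $\lambda_k\ge(\log k)^2/(8\pi^2)$.*

*c) If $K>0$, then $\lambda_1\ge K$ and $\lambda_k\ge\dfrac{K\log k}{2\log(1+2\pi^2K/\log k)}$.*

Suitable values of $k$ are $\lceil d^{-4}n^{2d/(d+4)}\rceil$ for $\hat\beta_P$, and either $\lceil n^{1/8}\rceil$ or $1$ for $\hat\beta_R$; see Section A.6.

## 5 Examples

**Directions.** On $S^d$ the rate is not monotone in $d$. It is worst, of order $(\log n)^{-2}$, when $d\asymp\log n$. It is of order $n^{-1/2}$ exactly when $d\le4$ or $d\gtrsim\sqrt n$. For $d=n^\alpha$ with fixed $0<\alpha<1/2$ it is of order $1/d$, which is attained with $k=1$, that is, by ignoring $t$.

**Many angles.** Let $M$ be any product of circles and spheres, scaled to have diameter $\pi$. Theorem 3.1.1 and Lemma 4.1 b) give an error of at most $C(m/n+(\log n)^{-2})$, however many factors there are.

**Rotations and subspaces.** Irreducible compact symmetric spaces are isotropy irreducible and have nonnegative Ricci curvature. Theorem 3.2.2 thus applies to compact simple Lie groups and complex Grassmannians of diameter at most $\pi$ and dimension at least $\log n$.

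## A Appendix

We repeatedly use the fact that, for Lipschitz $\xi$,
$$\|\xi-\Pi_k\xi\|^2_{L^2(\mu)}\le\mathrm{Lip}(\xi)^2/\lambda_k.\tag{2}$$

### A.1 Proof of Theorem 3.1.1

Let $\tilde P_n$ be the empirical law of the contaminated sample. Let $h(y,\mathbf x,t;\theta)$ be bounded by $C$ and $C$-Lipschitz in $\theta\in[-B,B]^q$, where $q\le2p+1$. Then
$$E\sup_{\mathbf v\in\mathcal V_k^q}\big|(\tilde P_n-P)\,h(y,\mathbf x,t;\mathbf v(t))\big|\le C\big(m/n+\sqrt{k/n}\big).\tag{3}$$
Indeed, the outliers change the average by at most $Cm/n$. For the clean sample, symmetrize and use Maurer's inequality [16]: for $C$-Lipschitz functions $h_i$ and independent random signs,
$$E\sup_\theta\sum_i\sigma_ih_i(\theta_i)\le\sqrt2\,C\,E\sup_\theta\sum_{i,j}\sigma_{ij}\theta_{ij}.$$
After absorbing the truncation into $h$, it remains to note that
$$\frac1nE\sup_{v\in V_k}\sum_i\sigma_iv(t_i)\le B\Big(\frac1nE\sum_{l<k}e_l^2(t)\Big)^{1/2}\le B\sqrt{Ak/n}.$$

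*Step 1.* Put $\eta_0=\beta^T\boldsymbol\eta+\varepsilon$ and $\|v\|_f^2=\int v^2f\,d\mu$. Given $t$, each $\eta_j$, $0\le j\le p$, is symmetric and satisfies $|\eta_j|\le A^2+A$ with probability at least $1/2$. Since $\Psi$ is odd and $0<\rho''\le1$, the excess risk $\Gamma(v)=E[\rho(x_j-v(t))-\rho(x_j-\phi_j(t))]$ satisfies
$$c\|v-\phi_j\|_f^2\le\Gamma(v)\le\tfrac12\|v-\phi_j\|_f^2\qquad(|v|\le B).$$
Each $\phi_j$ is bounded by $B$ and is $B$-Lipschitz. So the truncation of $\Pi_k\phi_j$ lies in $\mathcal V_k$ and, by (2), has excess risk at most $C/\lambda_k$. Comparing $\hat\phi_j$ with it and using (3), we obtain
$$E\|\hat\phi_j-\phi_j\|_f^2\le C\delta.\tag{4}$$

*Step 2.* Let $\chi(z)=z/(1+\|z\|^2)$, an odd 1-Lipschitz map. The score
$$\Psi\big(y-v_0-(\mathbf x-\mathbf v)^Tb\big)\,\chi(\mathbf x-\mathbf v)$$
is bounded. It is also Lipschitz in $(b,v_0,\mathbf v)\in[-B,B]^{2p+1}$, uniformly in $(y,\mathbf x)$, because $\|z\|\|\chi(z)\|\le1$. Let $S(b)$ and $S_n(b)$ be its integrals under $P$ and $\tilde P_n$, with $(v_0,\mathbf v)=(\hat\phi_0(t),\hat{\boldsymbol\phi}(t))$ and the fitted functions held fixed. Constants in $[-B,B]$ belong to $\mathcal V_k$, so (3) gives $E\sup_{\|b\|\le A}\|S_n(b)-S(b)\|\le C\delta$.

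Put $\boldsymbol\Delta=\hat{\boldsymbol\phi}-\boldsymbol\phi$ and $\Delta_0=\hat\phi_0-\phi_0-\beta^T\boldsymbol\Delta$. Then $S(\beta)=P[\Psi(\varepsilon-\Delta_0(t))\,\chi(\boldsymbol\eta-\boldsymbol\Delta(t))]$. Given $t$, the two factors are independent. By symmetry their means are at most $|\Delta_0(t)|$ and $\|\boldsymbol\Delta(t)\|$ in norm. Hence (4) yields $E\|S(\beta)\|\le C\delta$.

For $u=b-\beta$ and $z=\boldsymbol\eta-\boldsymbol\Delta(t)$,
$$u^T(S(\beta)-S(b))=P\Big[w_1(\|z\|)\,z^Tu\,\big\{\Psi(\varepsilon-\Delta_0)-\Psi(\varepsilon-\Delta_0-z^Tu)\big\}\Big].$$
The integrand is nonnegative, and it is at least $c(z^Tu)^2$ when $|\varepsilon|\le A$ and $\|\boldsymbol\eta\|\le A$. By the conditional symmetry of $\boldsymbol\eta$ and H2, the integral is at least
$$c\,E[(\boldsymbol\eta^Tu)^21_{\{\|\boldsymbol\eta\|\le A\}}]\ge c\|u\|^2.$$
The optimality condition in Step 2 is $(\hat\beta_R-\beta)^TS_n(\hat\beta_R)\ge0$. Therefore $c\|\hat\beta_R-\beta\|\le\|S(\beta)\|+\sup_b\|S_n(b)-S(b)\|$, which proves a). Part b) follows from a), (4) and $\|\hat\beta_R-\beta\|\le2A$. ∎

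### A.2 Proof of Theorem 3.1.2

Write $z=(y,\mathbf x)$ and $\zeta=(\zeta_0,\zeta')\in\mathbb R^{1+p}$. The exponential in $D_n(b)$ equals $\int e^{i\zeta^T(z_i-z_j)}\nu_b(\zeta)\,d\zeta$, where
$$\nu_b(\zeta)=(2\pi)^{-(p+1)/2}\exp\{-\zeta_0^2/2-\|\zeta'+\zeta_0b\|^2/2\}.$$
Thus $D_n(b)=\int T_n\nu_b\,d\zeta$, with
$$T_n(\zeta)=\frac1{n(n-1)}\sum_{i\ne j}\Pi_k(t_i,t_j)\cos\big(\zeta^T(z_i-z_j)\big).$$
Let $F_\zeta(\tau)=f(\tau)E(e^{i\zeta^Tz}\mid t=\tau)$, $T(\zeta)=\|F_\zeta\|^2_{L^2(\mu)}$ and $D(b)=\int T\nu_b\,d\zeta$.

By the assumptions, $|F_\zeta|\le A$ and $\mathrm{Lip}(F_\zeta)\le C(1+\|\zeta\|)$. Since $ET_n(\zeta)=\|\Pi_kF_\zeta\|^2$, (2) bounds the bias of $T_n$ by $C(1+\|\zeta\|^2)/\lambda_k$. Hoeffding's decomposition gives
$$\mathrm{Var}\,T_n(\zeta)\le\frac4nE|\Pi_kF_\zeta(t_1)|^2+\frac{2E\,\Pi_k(t_1,t_2)^2}{n(n-1)}\le C\Big(\frac1n+\frac k{n^2}\Big).$$
As $\sup_{\|b\|\le A}\|\nabla_b\nu_b(\zeta)\|\le Ce^{-c\|\zeta\|^2}$, it follows that
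$$E\sup_{\|b\|\le A}\|\nabla(D_n-D)(b)\|\le C\big(n^{-1/2}+1/\lambda_k+\sqrt k/n\big).\tag{5}$$

Let primes denote a second observation, conditionally independent of the first, at the same value of $t$. With $u=b-\beta$,
$$D(b)=\int f^2(\tau)\,E\big[e^{-\|\boldsymbol\eta-\boldsymbol\eta'\|^2/2}\,h\big(u^T(\boldsymbol\eta-\boldsymbol\eta')\big)\,\big|\,t=\tau\big]\,d\mu(\tau).$$
Here $h(s)=Ee^{-(\varepsilon-\varepsilon'-s)^2/2}=E[q(\omega)^2\cos(\omega s)]$, where $\omega\sim N(0,1)$ and $q$ is the characteristic function of $\varepsilon$. So $h(0)\ge h(s)$ for all $s$. For $|\omega|\le1/A$ we have $q(\omega)\ge\frac34\cos1-\frac14>\frac18$, and hence $h(0)-h(s)\ge cs^2$ for $|s|\le4A^2$.

Restricting to $\|\boldsymbol\eta\|,\|\boldsymbol\eta'\|\le A$ and using H2 and $f\ge1/A$, we get $D(\beta)-D(b)\ge c\|u\|^2$. Since $D_n(\hat\beta_P)\ge D_n(\beta)$,
$$c\|\hat\beta_P-\beta\|^2\le(D_n-D)(\hat\beta_P)-(D_n-D)(\beta)\le\|\hat\beta_P-\beta\|\sup_b\|\nabla(D_n-D)(b)\|,$$
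and (5) applies. ∎

### A.3 Proof of Lemma 4.1

Let $P_s=e^{s\Delta}$ have kernel $p_s$ with respect to $\mu$, and let $Z(s)=\sum_le^{-s\lambda_l}=\int p_s(x,x)\,d\mu(x)$. Then $\lambda_k\ge s^{-1}\log(k/Z(s))$.

Wang's Harnack inequality [24] states that, for $u\ge0$,
$$(P_su(x))^2\le P_s(u^2)(y)\exp\Big\{\frac{K\,d_\gamma(x,y)^2}{e^{2Ks}-1}\Big\},$$
with the limiting value when $K=0$. Integrate in $y$, take $u=p_s(x,\cdot)$, and replace $s$ by $s/2$. This gives
$$\log Z(s)\le\frac{\pi^2K}{e^{Ks}-1}\le\pi^2\big(1/s+\max(-K,0)\big).$$
For b), take $s=4\pi^2/\log k$. For c), take $s=K^{-1}\log(1+2\pi^2K/\log k)$. In both cases $Z(s)\le\sqrt k$. The inequality $\lambda_1\ge K$ follows from Lichnerowicz's theorem.

For a), note that $Z(1/d)\le e^{2\pi^2d}$. By Bakry and Qian [3] (see also [14]), a positive solution of the heat equation under $\mathrm{Ric}\ge-k_0$, $k_0\ge0$, satisfies
$$|\nabla\log u|^2-\big(1+\tfrac23k_0s\big)\partial_s\log u\le\frac d{2s}+\frac{dk_0}2\big(1+\tfrac13k_0s\big).$$
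With $k_0=d$ this implies $-\partial_s\log u\le d/(2s)+d^2/2$. Integrating from $s$ to $1/d$ yields $Z(s)\le(e^{41}/(ds))^{d/2}$ for $s\le1/d$. The choice $s=e^{42}k^{-2/d}/d$ gives $\lambda_k\ge d/(2s)$. ∎

### A.4 An information inequality

In the lower bounds we take $t\sim\mu$ and describe only the first coordinate $x$ of $\mathbf x$. The other coordinates are independent standard normal variables with coefficient zero. All the models constructed satisfy H1 to H4 once $A\ge A_0(p)$.

We use Le Cam's bound. Suppose that two mixtures of models have coefficients a distance $b$ apart, and that their sampling laws are at total variation distance at most $\alpha$. Then the minimax risk is at least $b(1-\alpha)/2$.

First, on every $M$,
$$R_{n,m}(M)\ge c\,(n^{-1/2}+m/n).\tag{6}$$
To see this, compare $y=\varepsilon$ with $y=bx+\varepsilon$, where $x$ and $\varepsilon$ are standard normal. For $b=n^{-1/2}$, Pinsker's inequality gives $\alpha\le1/2$. For $b=m/n$, the samples can be coupled so that on average at most $m/2$ observations differ. With probability at least $1/2$ the adversary can then turn one sample into the other, in the spirit of [7].

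Call $a\in(0,1]$ *admissible* for $M$ if there are a random continuous function $U$ on $M$, a random $\xi\in\mathcal F(M)$ and a number $v\le1/(8n^2a^4)$ such that:

(i) $U(t)\sim N(0,1)$ for every $t$;

(ii) for every $t$, $U$ can be coupled with a random function $U^t$ that is independent of the variable $U(t)$ and satisfies $E\int(U-U^t)^2d\mu\le v$;

(iii) $E\int\min(1,|\xi-aU|)\,d\mu\le1/(4n)$.

**Lemma A.1.** *If $a$ is admissible for $M$, then $R_{n,0}(M)\ge a^2/8$.*

*Proof.* Given a function $u$, let $P_u$ be the law of $(t,\,au(t)+\eta,\,au(t)+\varepsilon)$, with $\eta,\varepsilon$ independent standard normal variables. Let $Z_i=(t_i,x_i,y_i)$, $i\le n$, be drawn from $P_U$ given $U$, and let $Q$ be their unconditional law.

By (i), each $Z_i$ has the law $\bar P$ under which $(x,y)$ is independent of $t$ and centred normal, with variances $1+a^2$ and covariance $a^2$. This is a model with $g=\phi_1=0$, independent Gaussian errors, and coefficient $a^2/(1+a^2)$. Writing $I$ for mutual information,
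$$\mathrm{KL}(Q\,\|\,\bar P^n)=\sum_{i=1}^{n-1}I(Z_{i+1};Z_{1:i})=\sum_{i=1}^{n-1}\int I(x_{i+1}+y_{i+1};Z_{1:i}\mid t_{i+1}=t)\,d\mu(t).$$
The second equality holds because $t_{i+1}$ and $x_{i+1}-y_{i+1}$ are jointly independent of $U$, $\eta_{i+1}+\varepsilon_{i+1}$ and the past.

Entropy decay along the Ornstein–Uhlenbeck semigroup [2, Section 5.2] has the following consequence. If $X$ and $N$ are standard normal and $N$ is independent of $(X,W)$, then
$$I(\varrho X+\sqrt{1-\varrho^2}N;W)\le\varrho^2I(X;W).$$
We apply this with $X=U(t)$ and $\varrho^2=2a^2/(1+2a^2)$. The integrand above is then at most $2a^2I(U(t);Z_{1:i})$.

Next, generate $U^t$ conditionally independently of the data given $U$. Since $U^t$ is independent of $U(t)$,
$$I(U(t);Z_{1:i})\le I(U(t);Z_{1:i}\mid U^t)\le I(U;Z_{1:i}\mid U^t)\le E\,\mathrm{KL}(P_U^i\,\|\,P_{U^t}^i)\le i\,a^2v.$$
Hence $\mathrm{KL}(Q\|\bar P^n)\le n^2a^4v\le1/8$, and the total variation distance is at most $1/4$.

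By (iii), replacing $aU$ by $\xi$ changes $Q$ by at most $1/4$ in total variation. The resulting law is a mixture of models with $\beta=0$ and $g=\phi_1=\xi$. Le Cam's bound finishes the proof. ∎

### A.5 Lipschitz fields with Gaussian marginals

The first construction uses max-stable fields [9]; a related device is the exponential shift clustering of [17]. We use two elementary facts about $S^\ell$. A ball of radius $r$ has measure at most $r^\ell$, because $\int_0^\pi\sin^{\ell-1}\theta\,d\theta\ge\pi/\ell$. By Bishop–Gromov, doubling its radius multiplies its measure by at most $2^\ell$.

**Lemma A.2.** *For $2\le\ell\le L$ and a small absolute constant $c$, the number $a=c\,\ell^{-1}n^{-2/(\ell+4)}$ is admissible for $S^\ell$.*

*Proof.* For $h>0$ let
$$J(h)=\int e^{-d_\gamma(s,z)/h}\,d\mu(z)=\int_0^\infty\mu(B(s,hu))\,e^{-u}\,du .$$
This does not depend on $s$, and satisfies $J(h)\le(h\ell)^\ell$ and $J(2h)\le2^\ell J(h)$. Fix $h=4a$, and put $G_s(z)=e^{-d_\gamma(s,z)/h}/J(h)$.

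Let $\mathcal N$ be a Poisson process on $S^\ell\times(0,\infty)$ with intensity $d\mu(z)\,dT$, and define
$$W(s)=\min_{(z,T)\in\mathcal N}T/G_s(z).$$
Call the minimizing point the *winner* at $s$. For fixed $s$, the numbers $T/G_s(z)$ form a unit rate Poisson process, with independent marks $z$ of density $G_s$. So $W(s)$ is standard exponential, and it is independent of the location of the winner, which has density $G_s$. Moreover, $\log W$ is $1/h$-Lipschitz.

With an independent copy $W'$ and the normal distribution function $\Phi$, put
$$U=\Phi^{-1}\big(W/(W+W')\big).$$
The ratio is uniform on $(0,1)$, so (i) holds. By concavity, $\Phi'(\Phi^{-1}(u))\ge2\Phi'(0)\min(u,1-u)$. Hence $w\mapsto\Phi^{-1}(1/(1+e^{-w}))$ is 2-Lipschitz, and $aU$ is 1-Lipschitz.

Let $\xi$ be $aU$ truncated to $[-1,1]$. Since $\ell\,n^{2/(\ell+4)}\ge2L/3$, we have $a\le2c/L$. Thus $P(|aU(s)|>1)\le1/(4n)$ for small $c$, which gives (iii).

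To prove (ii), fix $t$. Take a Poisson process $\mathcal N^*$ with the same intensity, a standard exponential $T_0$, and a point $z_0$ with density $G_t$, all independent. Delete from $\mathcal N^*$ the points with $T\le T_0G_t(z)$, and add the point $(z_0,T_0G_t(z_0))$. By the marked description above, the result has the law of $\mathcal N$, and $W(t)=T_0$. Do the same independently for $W'$, and let $U^t$ be built from the two starred processes. Then $U^t$ is independent of $U(t)$.

Let $o(s)=\int\min(G_s,G_t)\,d\mu$. The fields of $\mathcal N$ and $\mathcal N^*$ can differ at $s$ in only two ways.

- The winner of $\mathcal N^*$ at $s$ is deleted. This has probability $\int G_sG_t/(G_s+G_t)\,d\mu\le o(s)$.
- The added point wins at $s$ in $\mathcal N$. Then the winners at $s$ and $t$ coincide. Their locations have densities $G_s$ and $G_t$, so this has probability at most $o(s)$.

Thus $P(U(s)\ne U^t(s))\le4o(s)$. Both variables are standard normal, so the Cauchy–Schwarz inequality gives $E(U(s)-U^t(s))^2\le14\sqrt{o(s)}$. Since
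$$\max\{d_\gamma(s,z),d_\gamma(t,z)\}\ge\tfrac12d_\gamma(t,z)+\tfrac14d_\gamma(s,t),$$
we have
$$o(s)\le e^{-d_\gamma(s,t)/(4h)}J(2h)/J(h)\le2^\ell e^{-d_\gamma(s,t)/(4h)}.$$
We may therefore take $v=14\cdot2^{\ell/2}J(8h)\le(200a\ell)^\ell$. Finally, $n^2a^4v\le c^4(200c)^\ell\le1/8$ for small $c$. ∎

**Lemma A.3.** *Let $M\in\mathcal M(d,0)$ be isotropy irreducible, with $d\ge L$. For every $k\ge1$ and a small absolute constant $c$, the number $a=c\min(1/\lambda_k,\sqrt k/n)^{1/2}$ is admissible for $M$.*

*Proof.* Let $N>k$ be the number of eigenvalues not exceeding $\lambda_k$. Put $U=N^{-1/2}\sum_{l<N}\zeta_le_l$, with independent standard normal $\zeta_l$. By homogeneity $\Pi_N(t,t)=N$, so (i) holds. The Gaussian field $U^t=U-N^{-1}\Pi_N(\cdot,t)U(t)$ is independent of $U(t)$, and (ii) holds with $v=1/N$. Also $n^2a^4v\le c^4$.

It remains to prove (iii). As in Takahashi [23], the invariant tensor $N^{-1}\sum_{l<N}de_l\otimes de_l$ is a multiple of $\gamma$. Integrating its trace shows that the multiple is at most $\lambda_k/d$. Consequently
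$$\|U(s)-U(s')\|_{L^2(P)}\le\sqrt{\lambda_k/d}\;d_\gamma(s,s').$$
By Bishop–Gromov, a ball of radius $r$ is covered by $(3r/u)^d$ balls of radius $u\le r$. Dudley's entropy bound then gives
$$E\sup_{s\in B(t,r)}|U(s)-U(t)|\le C\sqrt{\lambda_k}\,r .$$
By Gaussian concentration, this supremum exceeds its mean by $w\sqrt{\lambda_k}\,r$ with probability at most $e^{-w^2d/2}\le n^{-w^2/2}$.

Apply this with a large constant $w$ to the radii $\pi2^{-i}$, down to the first radius $r_0\le1/(12n)$. There are at most $CL$ of them. For each fixed $t$, with probability at least $1-1/(12n)$,
$$|U(s)-U(t)|\le C\sqrt{\lambda_k}\,(d_\gamma(s,t)+r_0)\quad\text{for all }s.$$
The function $\xi_0(t)=\min_s\{aU(s)+d_\gamma(s,t)\}$ is 1-Lipschitz. On the event above, and for small $c$, it satisfies $aU(t)-r_0\le\xi_0(t)\le aU(t)$.

Let $\xi$ be $\xi_0$ truncated to $[-1,1]$. We have $a^2\le Cc^2/L$: this is clear for $k\le n$, and follows from Lemma 4.1 b) for $k>n$. So $P(|aU(t)|>1)\le1/(12n)$ for small $c$. Adding the three errors gives (iii). ∎

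**Proof of Theorem 3.2.2.** The upper bound is Theorem 3.1.2. For the lower bound, let $k_1$ be the first $k$ with $\sqrt k/n\ge1/\lambda_k$. The minimum in the theorem is at most $2\sqrt{k_1}/n$. If $k_1=1$, use (6). Otherwise apply Lemmas A.1 and A.3 with $k=k_1-1$. ∎

### A.6 Proof of Theorem 3.2.1 a)

*Upper bounds.* There are four cases.

1. If $d<c_0L$, use $\hat\beta_P$ with $k=\lceil d^{-4}n^{2d/(d+4)}\rceil$. Then $k\ge n^{2/3}e^{-2d}\ge e^{21d}$. By Lemma 4.1 a), both $1/\lambda_k$ and $\sqrt k/n$ are at most $Cr_n(d)$.
2. If $d\ge c_0L$ and $-c_0L\le K\le L$, then $r_n(d_*)\asymp L^{-2}$. Use $\hat\beta_R$ with $k=\lceil n^{1/8}\rceil$, and Lemma 4.1 b).
3. If $L<K\le n^{1/4}$, use $\hat\beta_R$ with the same $k$. Lemma 4.1 c) gives $1/\lambda_k\le Cr_n(K)$, and $\sqrt{k/n}\le C/(KL)\le Cr_n(K)$.
4. If $K>\max(L,n^{1/4})$, then $r_n(K)\asymp1/K$. Use $\hat\beta_R$ with $k=1$, and $\lambda_1\ge K$.

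*Lower bounds.* We first show that every sphere $S^\ell$, $\ell\ge2$, has an admissible $a$ with $a^2\ge cr_n(\ell)$. For $\ell\le L$ this is Lemma A.2.

For $\theta=\ell/L>1$, apply Lemma A.3 with $k=n^2$. Counting homogeneous polynomials of degree $j$ shows that $\lambda_{n^2}\le j(j+\ell-1)$ whenever $\binom{\ell+j}{j}>n^2$.

- If $\theta\le100$, take $j=\lceil7L\rceil$. The binomial coefficient is at least $(1+j/\ell)^\ell\ge8^L>n^2$.
- If $\theta>100$, take $j=\lceil j_0\rceil$ with $j_0=6L/\log(e\theta)$. The binomial coefficient is at least $(1+\ell/j_0)^{j_0}\ge(e\theta)^{j_0/2}=n^3$.

In both cases $\lambda_{n^2}\le Cj\ell\le C/r_n(\ell)$, as required.

Now put $\ell=\lceil d_*\rceil+1$. If $\ell\ge d-1$, then $r_n(d)\asymp r_n(d_*)$, and we take $M=S^d$.

Otherwise $d_*\ge L$, so $r_n(\ell)\asymp r_n(d_*)$. Let $M$ be the product of an $\ell$-sphere of radius $1/2$ and a very small $(d-\ell)$-sphere. Since $\ell-1\ge K$ and $d-\ell\ge2$, it belongs to $\mathcal M(d,K)$. The natural map $M\to S^\ell$ is 2-Lipschitz and preserves normalized volume. Pulling back $U$ and $\xi/2$ shows that $a/2$ is admissible for $M$.

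Lemma A.1 and (6) complete the proof. ∎

### A.7 Proof of Theorem 3.2.1 b)

We use a warped product, as in Lott [15], to concentrate the volume near many separated fibres.

*The manifold.* Let $S$ be the sphere of radius $1/2$ and dimension $\ell=\lceil2L\rceil+3\le4L$. Put $q=d-\ell$. Since $d>|K|\ge C_0L$, we have $q\ge d/2\ge2$ for large $C_0$.

A ball of radius $1/6$ in $S$ has measure at most $3^{-\ell}$. So there are $16n^2$ points $z_i$ at mutual distances at least $1/6$. The balls $B_i=B(z_i,1/18)$ are at mutual distances at least $1/18$.

Fix a smooth function $h:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/36]$ and vanishes on $[1/18,\infty)$. Let $H=\sum_ih(d_S(\cdot,z_i))$. The Hessian of each summand has eigenvalues $h''(r)$ and $2h'(r)\cot2r$. Hence $\mathrm{Hess}\,H\le C_1\gamma_S$ for an absolute constant $C_1\ge1$.

Put $\alpha=|K|/(C_1q)\le2$ and $w=1+\alpha H$. Give $M=S\times S^q$ the metric $\gamma_S+\delta^2w^2\gamma_{S^q}$. By the warped product formulas [4, Chapter 9], the mixed Ricci terms vanish. The horizontal part and the value on unit vertical vectors are, respectively,
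$$\mathrm{Ric}_S-q\,\frac{\mathrm{Hess}\,w}{w}\ge K\gamma_S\qquad\text{and}\qquad\frac{q-1}{\delta^2w^2}-\frac{\Delta w}{w}-(q-1)\frac{|\nabla w|^2}{w^2}.$$
The diameter is at most $\pi/2+3\pi\delta$. So $M\in\mathcal M(d,K)$ for small $\delta$.

The projection $M\to S$ is 1-Lipschitz and sends $\mu$ to the law with density proportional to $w^q$. This law gives all the $B_i$ the same mass. By Bishop–Gromov, a ball of radius $1/36$ has normalized volume at least $60^{-\ell}$ in $S$. The mass outside $\bigcup B_i$ is therefore at most
$$60^\ell(1+\alpha)^{-q}\le60^{4L}e^{-|K|/(2C_1)}\le1/(8n)$$
for large $C_0$.

*The models.* Divide the balls into $4n^2$ groups of four. Independently in each group, assign the labels $\tau=-1,0,0,1$ in a uniformly random order. With $b=1/36$, put
$$g=\phi_1=b\tau,\qquad\sigma=b(1-|\tau|)$$
on each ball. Extend these to 1-Lipschitz functions on $S$ with values in $[-b,b]$ and $[0,b]$, and lift them to $M$. For an independent random sign $s$ and $\varepsilon\sim N(0,1)$, set
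$$x=\phi_1(t)+\sigma(t)s,\qquad y=g(t)+\varepsilon .$$
For every labelling $E\sigma^2(t)\ge b^2/4$. So this is a model satisfying H1 to H4, with $\beta=0$.

With probability at least $3/4$, the $n$ design points project into balls of $n$ different groups. Given such a design, the pairs $(x_i,g(t_i))$ are independent and distributed as $(bs,\,b(s+s')/2)$, where $s$ and $s'$ are independent signs. The observations then have exactly the conditional law of a sample from
$$x=bs,\qquad y=\tfrac12x+\big(\varepsilon+\tfrac12bs'\big).$$
This model also satisfies H1 to H4, with $g=\phi_1=0$ and coefficient $1/2$. The two sampling laws are within $1/4$ in total variation, and Le Cam's bound gives $R_{n,0}(M)\ge3/16$. ∎
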